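\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\title{The Exact Price of Approximability in Proper Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\sens}{\mathcal{D}_A}
\newcommand{\gini}{\mathcal{G}_A}
\newcommand{\maxs}{\mathcal{M}_A}
\DeclareMathOperator*{\E}{\mathbb{E}}
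\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\errsam}{\widehat{err}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
A predictor that changes little under compression can be learned from about as few labels as the compressed class requires, at the cost of an additive penalty. Turner and Kab\'an proved this for $\rho$-Lipschitz losses, with a penalty of $2\rho$ times the $L^p$ sensitivity of the target. We determine the smallest possible penalty for learners that return a member of the original class.
1) It is $\rho$ times the Gini mean difference of the residual between the target and its approximation. One semi-supervised learner attains this for all targets, with a labelled-sample term still of the order of the Rademacher complexity of the compressed class. The penalty cannot be lowered for any residual distribution.
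2) The optimal constant for $L^p$ sensitivity is therefore $c_p=2\big(\frac{p-1}{2p-1}\big)^{(p-1)/p}$, which is $2$ at $p=1$, $2/\sqrt3$ at $p=2$, and $1$ at $p=\infty$. We also find the optimal constants for the compressed form of the output, with and without a known sensitivity level.
3) Knowing all the sensitivities is not enough to improve on the factor $2$, for any $p$. The improvement needs further information from unlabelled data, and our dependence on the unlabelled sample size is of optimal order.
\end{abstract}

\section{Introduction}

Model compression replaces a predictor $f$ from a rich class $\Hil$ by an approximation $Af$ from a simpler class $\Hil_A$. Besides saving memory, this gives a route to generalisation guarantees. Few labels are needed to estimate the error of $Af$, and none are needed to measure how far $f$ is from $Af$. This observation underlies several bounds for large networks \cite{Suzuki,Hsu,Bazinet}.

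Turner and Kab\'an \cite{TK,TKj} developed it into a theory of learning for arbitrary classes and approximation operators. Let $\sens^p(f)$ be the $L^p$ distance between $f$ and $Af$, which they call the sensitivity of $f$. For a $\rho$-Lipschitz loss, their algorithm returns $\hat f\in\Hil$ with
\begin{equation}\label{eq:TK}
\max\{\err(\hat f),\err(A\hat f)\}\le \inf_{f\in\Hil}\{\err(f)+2\rho\,\sens^p(f)\}+\text{remainder}.
\end{equation}
Given enough unlabelled data, the remainder depends on the complexity of $\Hil_A$ and not on that of $\Hil$ \cite[Proposition 2.6 and Corollary 2.7]{TK}. The penalty $2\rho\sens^p(f)$ does not decay with either sample size, so it is eventually the dominant term. How small can it be made?

The factor $2$ comes from passing from the target to the compressed class, and then back to $\Hil$. Since $\Hil_A$ is not required to lie inside $\Hil$, both steps appear necessary, and each can be tight. We show that a suitable learner nevertheless pays less than their sum. Writing $u=f-Af$, and $x,x'$ for two independent inputs, the true cost is $\rho\E|u(x)-u(x')|$, whereas \eqref{eq:TK} charges at least $\rho\E[|u(x)|+|u(x')|]$.

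\subsection{Contributions}
The paper proceeds as follows.
\begin{itemize}
\item Section \ref{sec:main} states the upper bound with the Gini penalty $\rho\E|u(x)-u(x')|$ (Proposition \ref{prop:main}). It implies \eqref{eq:TK} with $c_p$ in place of $2$, for all $p$ at once (Corollary \ref{cor:main}). The proof occupies Sections \ref{sec:surrogate} and \ref{sec:learner}.
\item Section \ref{sec:lower} shows that this penalty is the pointwise smallest attainable function of the residual distribution (Corollary \ref{cor:exact}). In particular, the constant in \eqref{eq:TK} is optimal for $p=1$ and for no other $p$.
\item Section \ref{sec:pairs} determines which pairs of constants are attainable for $\hat f$ and $A\hat f$ together. Not knowing the sensitivity level raises the second constant from $1$ to exactly $c_p$ (Corollary \ref{cor:pairs}).
\item Section \ref{sec:unlabelled} shows that $2$ is optimal for every $p$ if unlabelled data are used only to estimate sensitivities (Proposition \ref{prop:two}), and that our unlabelled-sample term is necessary (Proposition \ref{prop:rate}).
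\end{itemize}
All these results concern statistical cost. We make no claim that our learner is computationally efficient.

\subsection{Closest related work}
Our setting is that of \cite{TK}, which builds on the semi-supervised framework of Balcan and Blum \cite{BB}. The bounds in \cite{Suzuki,Hsu} and the recent certificates of Bazinet, Zantedeschi and Germain \cite{Bazinet} control the error of a given predictor through its distance to a surrogate. We ask what the best learner can guarantee. We are not aware of an earlier improvement of the constant in \eqref{eq:TK} in its full generality.

Asilis et al.\ \cite{Asilis} study proper learning with a known marginal for metric losses in the realisable case. They use randomised Bayesian learners, and note that rounding to the nearest hypothesis loses at most a factor $2$. Our concern is the exact size of this kind of loss, in the agnostic case. Optimal constants have been found by minimax arguments in density estimation \cite{BKM} and in learning with adversarial noise \cite{Blanc}. In the latter setting Blanc proves a lower bound of $2\eta(1-\eta)$ for proper learners at noise rate $\eta$ \cite[Claim 11.2]{Blanc}. This expression, familiar from Cover and Hart \cite{CH}, is the Gini mean difference of a Bernoulli law.

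Several of our tools are borrowed. The moment inequality behind $c_p$ is classical in order statistics \cite{Plackett,Arnold}. Lemma \ref{lem:costs} uses the energy distance identity \cite{SR}. The infimal convolution in Lemma \ref{lem:surrogate} is the device used in Wasserstein duality, see e.g.\ \cite{LR}. Lemma \ref{lem:online} follows the minimax analysis of Rakhlin, Sridharan and Tewari \cite{RST}, who bound regret by classical Rademacher complexity when inputs are random and labels adversarial. We prove the variant that we need. Our last selection step is the exponential mechanism \cite{MT}, and our hard instances use coordinate projections, as in \cite{GPS}. The main new step is Lemma \ref{lem:surrogate}, which reduces proper learning in $\Hil$ to online prediction with $\Hil_A$ without losing anything in the penalty.

\section{Generalisation through the Gini sensitivity}

\subsection{Notations and preliminaries}\label{sec:prelim}
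Let $D$ be an unknown distribution on $\X\times\Y$ with marginal $D_x$. Let $\Hil$ and $\Hil_A$ be classes of measurable functions from $\X$ to $\Y$, and let $A\colon\Hil\to\Hil_A$ be any map. We take the classes to be countable, only to avoid questions of measurability. For a measurable loss $l$, put $\err(f)\coloneqq\E_{(x,y)\sim D}l(f(x),y)$, and write $\errsam$ for its sample version. For a distribution $\pi$ on $\Hil$, $\err(\pi)$ and $\errsam(\pi)$ denote averages over $f\sim\pi$.

\begin{ass}\label{ass:loss}
The loss takes values in $[0,1]$, and $|l(v,y)-l(v',y)|\le\rho|v-v'|$ for all $v,v',y\in\Y$.
\end{ass}
\begin{ass}\label{ass:range}
$\Y\subseteq[-C,C]$.
\end{ass}
No convexity is assumed. Assumption \ref{ass:range} is somewhat stronger than its counterpart in \cite{TK}, which bounds only $f-Af$.

A \emph{proper learner} knows $\Hil$, $A$ and $l$, receives $m$ labelled and $n$ unlabelled independent examples, may randomise, and returns one function $\hat f\in\Hil$. The Rademacher complexity of a class $\F$ is
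\[
\Rad_k(\F)\coloneqq\E\sup_{f\in\F}\frac1k\sum_{i=1}^k\sigma_if(x_i),
\]
with independent $x_i\sim D_x$ and uniform signs $\sigma_i$. Recall that $\Rad_k$ is non-increasing in $k$, and $k\Rad_k$ is non-decreasing. The letter $K$ denotes universal constants, which may change between occurrences.

\begin{defn}[Sensitivities]
The Gini mean difference of a law $\nu$ on $\R$ is $G(\nu)\coloneqq\E|U-U'|$, where $U,U'\sim\nu$ are independent. For $f\in\Hil$, let $u_f\coloneqq f-Af$ be its residual, and $\nu_f$ the law of $u_f(x)$. For $p\in[1,\infty]$ and independent $x,x'\sim D_x$, define
\[
\sens^p(f)\coloneqq\|u_f\|_{L^p(D_x)},\qquad
\gini(f)\coloneqq G(\nu_f),\qquad
\maxs(f)\coloneqq\E\max\{|u_f(x)|,|u_f(x')|\}.
\]
\end{defn}

Let $p'$ be the H\"older conjugate of $p$, and let $c_p$ be the norm of $w\mapsto2w$ in $L^{p'}[0,1]$. Thus
\[
c_1=2,\qquad c_p=2\Big(\frac{p-1}{2p-1}\Big)^{\frac{p-1}{p}}\quad(1<p<\infty),\qquad c_\infty=1,
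\]
and $c_p$ is strictly decreasing in $p$. The first lemma compares the three sensitivities.

\begin{lem}\label{lem:compare}
We have $\max\{\gini(f),\sens^1(f)\}\le\maxs(f)\le c_p\sens^p(f)$, and $\gini(f)=\maxs(f)$ if $\nu_f$ is symmetric. The supremum of $G(\nu)/\|U\|_p$, over symmetric laws $\nu\neq\delta_0$ on $[-C,C]$ with $U\sim\nu$, equals $c_p$.
\end{lem}
\begin{proof}
Let $U\sim\nu_f$. For $r>0$ put $S_\pm(r)=\Pr(\pm U>r)$ and $S=S_++S_-$. Since $S_+^2+S_-^2\ge S^2/2$,
\[
\gini(f)=2\int_0^\infty\big[S_+(1-S_+)+S_-(1-S_-)\big]\,dr\le\int_0^\infty(2S-S^2)\,dr=\maxs(f),
\]
with equality if $S_+=S_-$. Clearly $\sens^1(f)\le\maxs(f)$. If $Q$ is the quantile function of $|U|$, H\"older's inequality gives $\maxs(f)=\int_0^12wQ(w)\,dw\le c_p\|U\|_p$. Equality holds for $Q(w)=Cw^{1/(p-1)}$ when $1<p<\infty$, and for $Q=C$ when $p=\infty$. For $p=1$, let $|U|$ equal $C$ with probability $\theta$ and $0$ otherwise. The ratio is then $2-\theta$, and we let $\theta\to0$.
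\end{proof}

We use the following published facts about Talagrand's functional $\gamma_2$ of a finite metric space $(T,\dist)$.
\begin{itemize}
\item[(F1)] If a centred process satisfies $\Pr(|Z_t-Z_{t'}|\ge r)\le2\exp(-r^2/(2\dist(t,t')^2))$ for all $t,t'\in T$ and $r>0$, then $\E\max_tZ_t\le K\gamma_2(T,\dist)$. The functional $\gamma_2$ scales linearly with the metric and is at most $K$ times Dudley's entropy integral. For a product of two spaces with the sum metric, it is at most $K$ times the sum of its values on the factors \cite[Chapter 2]{Talagrand}.
\item[(F2)] If $T\subset\R^m$ is finite and $B=\E\max_{z\in T}\sum_i\sigma_iz_i$, then $T\subseteq T_1+T_2$ for finite sets with $\max_{z\in T_1}\|z\|_1\le KB$ and $\gamma_2(T_2,\|\cdot\|_2)\le KB$. This is the theorem of Bednorz and Lata{\l}a \cite[Theorem 1.1]{BL}, combined with the majorising measure theorem \cite{Talagrand}.
\end{itemize}

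The Gini sensitivity involves two inputs. The next lemma writes it, up to a small error, as a minimum of averages over one input, using a family of cost functions of low complexity.

\begin{lem}\label{lem:costs}
There is a finite set $\Omega$ of functions $\omega\colon\R\to[0,\infty)$, depending only on $m$ and $C$, such that:
\begin{enumerate}
\item[(i)] each $\omega\in\Omega$ is $2$-Lipschitz, $\omega(0)\le4C$, and $\E|U-U'|\le\E\omega(U)$ for all bounded i.i.d.\ $U,U'$;
\item[(ii)] for every $D_x$ and $f\in\Hil$, some $\omega\in\Omega$ has $\E\omega(u_f(x))\le\gini(f)+32C/m$;
\item[(iii)] $\gamma_2(\Omega,\|\cdot\|_\infty)\le KC$.
\end{enumerate}
\end{lem}
\begin{proof}
For a law $\nu$ on $[-2C,2C]$, put $\omega_\nu(u)=2\int|u-w|\,d\nu(w)-G(\nu)$. This function is $2$-Lipschitz and $\omega_\nu(0)\le4C$. Let $\kappa$ be a compactly supported law, and write $F_\kappa,F_\nu$ for the distribution functions. Independent $U\sim\kappa$ and $W\sim\nu$ satisfy $\E|U-W|=\int(F_\kappa+F_\nu-2F_\kappa F_\nu)$. Using this formula three times gives
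\[
\int\omega_\nu\,d\kappa-G(\kappa)=2\int_\R(F_\kappa-F_\nu)^2\ge0,
\]
with equality for $\kappa=\nu$. Point masses $\kappa$ show that $\omega_\nu\ge0$. So every $\omega_\nu$ satisfies (i).

Next, $\|\omega_\nu-\omega_{\nu'}\|_\infty$ is at most four times the $1$-Wasserstein distance $\int|F_\nu-F_{\nu'}|$. For $r\in\N$, round $\nu$ to the $r+1$ equally spaced points of $[-2C,2C]$, and then round its distribution function to multiples of $1/r$. This moves $\nu$ by at most $8C/r$, and there are at most $\binom{2r}{r}\le4^r$ possible results. Hence $\{\omega_\nu\}$ has a $(32C/r)$-net of size at most $4^r$. Let $\Omega$ be the net for $r=m$. Approximating $\omega_{\nu_f}$ gives (ii). The entropy integral of $\Omega$ is at most $K\int_0^{16C}\sqrt{C/\eta}\,d\eta\le KC$, which gives (iii).
\end{proof}

\subsection{Learning with the optimal penalty}\label{sec:main}
The parameter $\tau$ below sets the relative importance of the predictor and its approximation.

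\begin{prop}\label{prop:main}
Fix $n\ge m\ge3$, $\delta\in(0,1)$ and $\tau\in\R$. There is a proper learner such that, for every $D$, with probability at least $1-\delta$,
\[
\max\{\err(\hat f),\ \err(A\hat f)+\tau\}\le\inf_{f\in\Hil}\max\{\err(f)+\rho\,\gini(f),\ \err(Af)+\tau\}+\epsilon,
\]
where
\begin{equation}\label{eq:eps}
\epsilon\coloneqq K\rho\,\Rad_m(\Hil_A)+2\rho\,\Rad_n(\Hil)+K(1+\rho C)\sqrt{\frac{\ln(2/\delta)}{m}}.
\end{equation}
\end{prop}

\begin{cor}\label{cor:main}
Each of the following is guaranteed by some proper learner, with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\err(\hat f)\le\inf_{f\in\Hil}\{\err(f)+\rho\,\gini(f)\}+\epsilon$.
\item[(ii)] For all $p\in[1,\infty]$ simultaneously,
\[
\max\{\err(\hat f),\err(A\hat f)\}\le\inf_{f\in\Hil}\{\err(f)+\rho\,\maxs(f)\}+\epsilon\le\inf_{f\in\Hil}\{\err(f)+c_p\rho\,\sens^p(f)\}+\epsilon.
\]
\item[(iii)] For $p$ and $t$ given in advance, every $f\in\Hil$ with $\sens^p(f)\le t$ satisfies
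\[
\err(\hat f)\le\err(f)+c_p\rho t+\epsilon\quad\text{and}\quad\err(A\hat f)\le\err(f)+\rho t+\epsilon.
\]
\end{enumerate}
\end{cor}
\begin{proof}
Take $\tau=-1$, $\tau=0$ and $\tau=(c_p-1)\rho t$ respectively. Then use Lemma \ref{lem:compare} and the inequality $\err(Af)\le\err(f)+\rho\sens^1(f)$.
\end{proof}

Part (ii) sharpens the penalty in \eqref{eq:TK}, and part (iii) sharpens that in \cite[Proposition 2.5]{TK}. The labelled sample is still governed by $\Rad_m(\Hil_A)$, with no logarithmic loss, although we do not keep the explicit coefficient that this term has in \cite{TK}. The class $\Hil$ enters only through the unlabelled sample.

To see where the Gini mean difference comes from, suppose that $D_x$ is known, $\Hil$ is finite, $\Hil_A=\{0\}$, and all residuals have law $\nu$. Draw $f,f'$ independently from any prior on $\Hil$. Concavity of $G$ gives $\E|f(x)-f'(x)|\le G(\nu)$. By the minimax theorem, some distribution on $\Hil$ is then within average $L^1$ distance $G(\nu)$ of \emph{every} member of $\Hil$. One could repeat this in each cell of a cover of $\Hil_A$, but a cover at a single scale does not in general give the rate $\Rad_m(\Hil_A)$. The argument below avoids covering $\Hil_A$.

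\subsection{Surrogate losses on the approximate class}\label{sec:surrogate}
In this subsection we fix a pool of inputs $x_1,\dots,x_N$, where $N=m+n$, and a finite non-empty set $\F\subseteq\Hil$. We assume that all predictors take values in a finite set $V\subseteq\Y$, and that labels lie in a finite set $\Y_0\subseteq\Y$. No bound will depend on the sizes of these three sets. Put
\[
\Z\coloneqq V\times\Omega,\qquad \dist\big((z,\omega),(z',\omega')\big)\coloneqq2|z-z'|+\|\omega-\omega'\|_\infty,\qquad b\coloneqq3+4\rho C.
\]
Let $\Lambda$ be the compact convex set of $\rho$-Lipschitz functions $\lambda\colon\Z\to[-1,b-1]$. For a distribution $q$ on $\Z$, write $\langle q,\lambda\rangle=\E_{e\sim q}\lambda(e)$. We write $\avg_{j\in I}$ for the uniform average over $I$.

The following lemma takes any randomised prediction in $\Z$ and produces both a surrogate loss and a mixture of members of $\F$. Whatever the labels are, the error of the mixture is at most the surrogate loss of the given prediction.

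\begin{lem}\label{lem:surrogate}
Let $I\subseteq[N]$ be non-empty, and let $(q_j)_{j\in I}$ be distributions on $\Z$. There are a distribution $\pi$ on $\F$ and functions $\psi_{j,y}\in\Lambda$, for $j\in I$ and $y\in\Y_0$, such that for all labellings $(y_j)\in\Y_0^I$, all $f\in\F$ and all $\omega\in\Omega$,
\begin{align}
\avg_{j\in I}\ \E_{f'\sim\pi}l(f'(x_j),y_j)&\le\avg_{j\in I}\ \langle q_j,\psi_{j,y_j}\rangle,\label{eq:sur1}\\
\avg_{j\in I}\ \psi_{j,y_j}(Af(x_j),\omega)&\le\avg_{j\in I}\ \big[l(f(x_j),y_j)+\rho\,\omega(u_f(x_j))\big].\label{eq:sur2}
\end{align}
\end{lem}
\begin{proof}
The pairs $(\pi,\psi)$ that satisfy all the inequalities \eqref{eq:sur2} form a compact convex set, which is non-empty because $\psi=0$ qualifies. Both sides of \eqref{eq:sur1} are linear in $(\pi,\psi)$. By the minimax theorem, it suffices to fix a distribution $\mu$ on $\Y_0^I$ and find a pair in this set for which \eqref{eq:sur1} holds on average over $\mu$.

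Let $\mu_j$ be the $j$-th marginal of $\mu$, and let $\bar l_j(v)=\E_{y\sim\mu_j}l(v,y)$. Put $a=\min_{f\in\F}\avg_{j\in I}\bar l_j(f(x_j))$, let $\pi$ be the point mass at a minimiser, and define
\begin{equation}\label{eq:psi}
\psi_{j,y}(z,\omega)\coloneqq a+\min_{v\in V}\big\{l(v,y)-\bar l_j(v)+\rho\,\omega(v-z)\big\}.
\end{equation}
This is a minimum of $\rho$-Lipschitz functions on $\Z$. It is at least $-1$, and the choice $v=z$ shows that it is at most $2+4\rho C$. So $\psi_{j,y}\in\Lambda$. The choice $v=f(x_j)$, together with the definition of $a$, proves \eqref{eq:sur2}.

Now fix $j$ and $(z,\omega)$, and let $v(y)$ attain the minimum in \eqref{eq:psi}. For independent $y,y'\sim\mu_j$ we have $\E\bar l_j(v(y))=\E l(v(y'),y)$. Therefore
\begin{align*}
\E\psi_{j,y}(z,\omega)-a&=\E\big[l(v(y),y)-l(v(y'),y)\big]+\rho\E\omega(v(y)-z)\\
&\ge-\rho\E|v(y)-v(y')|+\rho\E\omega(v(y)-z)\ \ge\ 0,
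\end{align*}
by Lemma \ref{lem:costs}(i) with $U=v(y)-z$. So the $\mu$-average of the right side of \eqref{eq:sur1} is at least $a$, while that of the left side equals $a$.
\end{proof}

The surrogate loss depends on the predictions $q_j$, so we choose these by online learning. Let $J_1,\dots,J_m$ be drawn uniformly without replacement from $[N]$, and let $I_i=[N]\setminus\{J_1,\dots,J_{i-1}\}$. Let $\mathcal T$ be the set of maps $h\colon[N]\to\Z$ of the form $h(j)=(Af(x_j),\omega)$, with $f\in\F$ and $\omega\in\Omega$. Put
\[
\widetilde\Rad\coloneqq\E_{J,\sigma}\ \sup_{g\in\Hil_A}\frac1m\sum_{i=1}^m\sigma_ig(x_{J_i}).
\]

\begin{lem}\label{lem:online}
There is a rule that maps each history $(J_1,\lambda_1,\dots,J_{i-1},\lambda_{i-1})$ to distributions $(q_{i,j})_{j\in I_i}$ on $\Z$, with the following property. If each $\lambda_i\in\Lambda$ is a function of $J_1,\dots,J_i$, then with probability at least $1-\delta$,
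\[
\max_{h\in\mathcal T}\sum_{i=1}^m\big[\langle q_{i,J_i},\lambda_i\rangle-\lambda_i(h(J_i))\big]\le K\rho m\widetilde\Rad+Kb\sqrt{m\ln(2/\delta)}.
\]
\end{lem}
\begin{proof}
\emph{The rule.} For $\lambda\in\Lambda$, let $\lambda^j\in\R^{\mathcal T}$ have entries $\lambda(h(j))$. For $s\in\R^{\mathcal T}$ and $|I|=n$, put $W(I,s)=\max_hs(h)$. For $|I|>n$ and $j\in I$, define recursively
\begin{equation}\label{eq:value}
w(I,s,j)=\min_q\max_{\lambda\in\Lambda}\big\{\langle q,\lambda\rangle+W(I\setminus\{j\},s-\lambda^j)\big\},\qquad W(I,s)=\avg_{j\in I}w(I,s,j).
\end{equation}
By induction, $W(I,\cdot)$ is monotone and commutes with adding a constant to all entries. It is therefore $1$-Lipschitz in the supremum norm, the extrema are attained, and
\begin{equation}\label{eq:onestep}
|w(I,s,j)-W(I\setminus\{j\},s)|\le b.
\end{equation}
Put $s_0=0$ and $s_i=s_{i-1}-\lambda_i^{J_i}$, and let $q_{i,j}$ be a minimiser for $w(I_i,s_{i-1},j)$. Then
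\[
\langle q_{i,J_i},\lambda_i\rangle+W(I_{i+1},s_i)\le W(I_i,s_{i-1})+\xi_i,\qquad \xi_i\coloneqq w(I_i,s_{i-1},J_i)-W(I_i,s_{i-1}).
\]
Summing, the quantity in the lemma is at most $W([N],0)+\sum_i\xi_i$.

\emph{The fluctuations.} We claim that $|W(I,s)-W(I',s)|\le2b$ whenever $I=I_0\cup\{k\}$ and $I'=I_0\cup\{k'\}$ with $k,k'\notin I_0$. This is trivial if $|I|=n$. Otherwise compare the two averages in \eqref{eq:value} term by term. For $j\in I_0$ the terms differ by at most $2b$, by induction. The terms for $k$ and $k'$ are both within $b$ of $W(I_0,s)$, by \eqref{eq:onestep}. This proves the claim, which with \eqref{eq:onestep} gives $|\xi_i|\le4b$. The $\xi_i$ are martingale differences, so Azuma's inequality bounds their sum by $4b\sqrt{2m\ln(1/\delta)}$ with probability at least $1-\delta$.

\emph{The value.} By the minimax and Carath\'eodory theorems, for each $(I,s,j)$ there is a finitely supported law $\kappa(I,s,j)$ on $\Lambda$ with
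\[
w(I,s,j)=\min_{e\in\Z}\E_{\lambda\sim\kappa(I,s,j)}\lambda(e)+\E_{\lambda\sim\kappa(I,s,j)}W(I\setminus\{j\},s-\lambda^j).
\]
Consider an auxiliary process in which $J=(J_1,\dots,J_m)$ is drawn first, and then $\lambda_i\sim\kappa(I_i,s_{i-1},J_i)$ for $i=1,\dots,m$ in turn. Extend each $\lambda\in\Lambda$ to a $\rho$-Lipschitz function on $\R\times\Omega$ by McShane's formula. Let $\bar\lambda_i$ be the conditional mean of $\lambda_i$ given $J$ and $\lambda_1,\dots,\lambda_{i-1}$. Unrolling the recursion gives
\[
W([N],0)=\E\Big[\sum_i\min_{e\in\Z}\bar\lambda_i(e)-\min_{h\in\mathcal T}\sum_i\lambda_i(h(J_i))\Big]\le\E\max_{z\in T,\ \omega\in\Omega}Z(z,\omega),
\]
where $T=\{(Af(x_{J_i}))_{i\le m}:f\in\F\}$, and $Z(z,\omega)=\sum_i(\bar\lambda_i-\lambda_i)(z_i,\omega)$ for $z\in\R^m$.

Condition on $J$. The summands of $Z$ are martingale differences and are $2\rho$-Lipschitz. Hence $|Z(z,\omega)-Z(z',\omega)|\le4\rho\|z-z'\|_1$ always. By Azuma's inequality, $Z$ also satisfies the increment condition in (F1) for the metric $4\rho\|z-z'\|_2+2\rho\sqrt m\|\omega-\omega'\|_\infty$. Decompose $T\subseteq T_1+T_2$ by (F2). Using Lemma \ref{lem:costs}(iii),
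\begin{align*}
\E\Big[\max_{T\times\Omega}Z\ \Big|\ J\Big]&\le4\rho\max_{z\in T_1}\|z\|_1+K\rho\,\gamma_2(T_2,\|\cdot\|_2)+K\rho\sqrt m\,\gamma_2(\Omega,\|\cdot\|_\infty)\\
&\le K\rho\E_\sigma\max_{z\in T}\sum_i\sigma_iz_i+K\rho C\sqrt m.
\end{align*}
Averaging over $J$ gives $W([N],0)\le K\rho m\widetilde\Rad+Kb\sqrt m$.
\end{proof}

\subsection{From surrogate losses to a single predictor}\label{sec:learner}
We return to the general setting, and first combine the last two lemmas to learn a mixture.

\begin{lem}\label{lem:mixture}
Let $\F\subseteq\Hil$ be non-empty and $n\ge m\ge1$. There is a procedure that returns a finitely supported distribution $\bar\pi$ on $\F$ such that, for each $D$ and each fixed $f^\circ\in\F$, with probability at least $1-\delta$,
\[
\err(\bar\pi)\le\err(f^\circ)+\rho\,\gini(f^\circ)+\epsilon,
\]
where $\epsilon$ has the form \eqref{eq:eps}.
\end{lem}
\begin{proof}
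\emph{Discretisation.} Let $\eta=\min\{1,C\}/m$. Round the values of all members of $\Hil$ and $\Hil_A$ to a finite $\eta$-net $V$ of $\Y$, keeping $f$ as the index of the rounded pair $(f,Af)$. Partition the labels into finitely many measurable cells, on each of which every $l(v,\cdot)$ with $v\in V$ varies by at most $\eta$. Replace each label by a representative of its cell. Errors change by at most $(1+\rho)\eta$, Gini sensitivities by at most $4\eta$, and Rademacher complexities by at most $\eta$. These changes are absorbed in \eqref{eq:eps}, so we may assume that predictions and labels take finitely many values.

\emph{The procedure.} Shuffle all $N=m+n$ inputs uniformly, call them $x_1,\dots,x_N$, and let $J_i$ be the position of the $i$-th labelled example. For the analysis, give the unlabelled inputs hidden labels according to $D$. Then the pool $(x_j,y_j)_{j\le N}$ is i.i.d., and $J$ is an independent sample without replacement from $[N]$. Keep one member of $\F$ for each of the finitely many vectors $(f(x_j),Af(x_j))_{j\le N}$.

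In round $i=1,\dots,m$, obtain $(q_{i,j})_{j\in I_i}$ from Lemma \ref{lem:online}. Apply Lemma \ref{lem:surrogate} on $I_i$ to obtain $\pi_i$ and $\psi^i$, and set $\lambda_i=\psi^i_{J_i,y_{J_i}}$. This uses only observed labels. Return $\bar\pi=\frac1m\sum_i\pi_i$.

\emph{Analysis given the pool.} Choose $\omega^\circ$ for $f^\circ$ by Lemma \ref{lem:costs}(ii). It does not depend on the data. Put $h^\circ(j)=(Af^\circ(x_j),\omega^\circ)$ and
\begin{gather*}
L_i(f)=\avg_{j\in I_i}l(f(x_j),y_j),\qquad L_i^\circ=L_i(f^\circ)+\rho\avg_{j\in I_i}\omega^\circ(u_{f^\circ}(x_j)),\\
\Delta_i(j)=\langle q_{i,j},\psi^i_{j,y_j}\rangle-\psi^i_{j,y_j}(h^\circ(j)).
\end{gather*}
By \eqref{eq:sur1} and \eqref{eq:sur2}, $\E_{f\sim\pi_i}L_i(f)-L_i^\circ\le\avg_{j\in I_i}\Delta_i(j)$. Condition on the pool, including all its labels. Then $\Delta_i$ is determined by $J_1,\dots,J_{i-1}$, it is bounded in absolute value by $b$, and $J_i$ is uniform on $I_i$. So Azuma's inequality compares $\sum_i\avg_{j\in I_i}\Delta_i(j)$ with $\sum_i\Delta_i(J_i)$, and Lemma \ref{lem:online} bounds the latter. Writing $\zeta=b\sqrt{\ln(2/\delta)/m}$, we obtain with probability at least $1-\delta/4$ that
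\begin{equation}\label{eq:pool}
\frac1m\sum_i\E_{f\sim\pi_i}L_i(f)\le\frac1m\sum_iL_i^\circ+K\rho\widetilde\Rad+K\zeta.
\end{equation}

\emph{Analysis given $J$.} Each $I_i$ now indexes an i.i.d.\ sample of size at least $n$. Consider three functions of the pool:
\[
\frac1m\sum_i\sup_{f\in\Hil}\big[\err(f)-L_i(f)\big],\qquad\frac1m\sum_iL_i^\circ,\qquad\rho\widetilde\Rad.
\]
By symmetrisation and contraction, the first has mean at most $2\rho\Rad_n(\Hil)$. The second has mean at most $\err(f^\circ)+\rho\gini(f^\circ)+32\rho C/m$. The third has mean $\rho\Rad_m(\Hil_A)$. Changing one example changes them by at most $1/n$, $(1+8\rho C)/n$ and $2\rho C/N$ respectively. For the last of these, note that a given index is sampled with probability $m/N$.

Since $m\le n$ and $N\le2n$, McDiarmid's inequality shows that each function exceeds its mean by more than $K\zeta$ with probability at most $\delta/4$. The first function bounds the difference between $\err(\bar\pi)$ and the left side of \eqref{eq:pool}. A union bound finishes the proof.
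\end{proof}

It remains to select one predictor from a mixture, and to control the error of its approximation.

\begin{proof}[Proof of Proposition \ref{prop:main}]
Take three disjoint parts of the labelled sample, each of size $k=\lfloor m/3\rfloor$, with empirical errors $\errsam_1,\errsam_2,\errsam_3$. Note that $m\le5k$, so $\Rad_k(\Hil_A)\le5\Rad_m(\Hil_A)$. Let $L=\ln(8/\delta)$ and $\beta=\sqrt{kL}$. For $\theta$ in the grid $\{0,1/\beta,2/\beta,\dots\}$, define
\[
\F_\theta\coloneqq\{f\in\Hil:\errsam_1(Af)+\tau\le\theta\}.
\]
If $\F_\theta\ne\emptyset$, let $\pi_\theta$ be the output of Lemma \ref{lem:mixture} for $\F_\theta$, using the second part and the unlabelled data. Let $\hat\theta$ be the least $\theta$ with $\F_\theta\neq\emptyset$ and $\errsam_3(\pi_\theta)\le\theta$. It exists because all large $\theta$ qualify. Draw $\hat f$ with probability proportional to $\pi_{\hat\theta}(f)\exp(-\beta\errsam_3(f))$.

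Let $B$ be the infimum in the proposition. Let $\epsilon_0$ have the form \eqref{eq:eps}, with $K$ large enough for Lemma \ref{lem:mixture} at sample size $k$ and confidence $\delta/4$. Put $\epsilon_1=2\rho\Rad_k(\Hil_A)+\sqrt{L/k}$. Fix $f^\circ$ attaining $B$ to within $\epsilon_1$, and let $\theta_0$ be the least grid point with $\theta_0\ge B+\epsilon_0+2\epsilon_1$.

With probability at least $1-\delta/4$, we have $|\errsam_1(g)-\err(g)|\le\epsilon_1$ for all $g\in\Hil_A$, and then $f^\circ\in\F_{\theta_0}$. Outside a further event of probability $\delta/4$, Lemma \ref{lem:mixture} gives $\err(\pi_{\theta_0})\le B+\epsilon_1+\epsilon_0$. Outside a third such event, Hoeffding's inequality gives $\errsam_3(\pi_{\theta_0})\le\theta_0$. Hence, with probability at least $1-3\delta/4$,
\begin{equation}\label{eq:good}
\hat\theta\le\theta_0\quad\text{and}\quad\err(A\hat f)+\tau\le\theta_0+\epsilon_1.
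\end{equation}

By Jensen's inequality, the normalising constant in the law of $\hat f$ is at least $e^{-\beta\hat\theta}$. The mixtures $\pi_\theta$ are independent of the third part of the sample. So for $r=2\sqrt{L/k}$, Hoeffding's lemma gives
\begin{align*}
\Pr\big(\hat\theta\le\theta_0,\ \err(\hat f)>\theta_0+r\big)
&\le\sum_{\theta\le\theta_0}\E\sum_{f:\ \err(f)>\theta_0+r}\pi_\theta(f)\,e^{\beta(\theta-\errsam_3(f))}\\
&\le\sum_{\theta\le\theta_0}e^{\beta(\theta-\theta_0-r)+\beta^2/(8k)}\le\frac{e^{-2L+L/8}}{1-e^{-1}}\le\frac\delta4,
\end{align*}
where terms with $\F_\theta=\emptyset$ are read as zero. Combining this with \eqref{eq:good} and $\theta_0\le B+\epsilon_0+2\epsilon_1+1/\beta$ proves the proposition.
\end{proof}

\section{Limits of learning through approximability}

All our examples use $\Y=[-C,C]$ and the loss $l(v,y)=\rho|v-y|$, with $\rho=1/(2C)$. The inputs lie in $[-C,C]^d$, and we take
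\[
\Hil^{(d)}\coloneqq\{f_1,\dots,f_d\},\qquad f_j(x)=x^{(j)},\qquad Af_j=0,
\]
where $x^{(j)}$ is the $j$-th coordinate. The approximate class is a singleton, so its Rademacher complexity is zero.

\subsection{The Gini penalty is necessary for every residual distribution}\label{sec:lower}
Fix a law $\nu$ on $[-C,C]$ and $r\in\N$. Divide $[-C,C]$ into $r$ equal intervals. Under $D_j$, let $x\sim\nu^{\otimes d}$, and let $y$ be the midpoint of the interval containing $x^{(j)}$. The marginal does not depend on $j$, and every hypothesis has residual law $\nu$.

\begin{prop}\label{prop:lower}
For any proper learner for $\Hil^{(d)}$ that has $m$ labels and knows the marginal, there is $j$ such that, under $D_j$, we have $\err(f_j)\le\rho C/r$ and
\[
\Pr\big(\err(\hat f)\ge\rho\,G(\nu)-\rho C/r\big)\ge1-r^m/d.
\]
\end{prop}
\begin{proof}
Under $D_j$ we have $|y-x^{(j)}|\le C/r$. So $\err(f_j)\le\rho C/r$, while for $k\ne j$,
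\[
\err(f_k)\ge\rho\E|x^{(k)}-x^{(j)}|-\rho C/r=\rho\,G(\nu)-\rho C/r.
\]
Condition on all inputs and on the randomness of the learner. Their joint law does not depend on $j$. There are at most $r^m$ label sequences, hence at most $r^m$ possible outputs. Therefore $\sum_j\Pr_{D_j}(\hat f=f_j)\le r^m$, and some term is at most $r^m/d$.
\end{proof}

Improving on the Gini penalty by any fixed amount thus takes a number of labels of order $\ln|\Hil|$. This is also the order needed to learn $\Hil$ to a fixed accuracy without any approximation.

To state the consequence, call a guarantee \emph{attainable} if, for every $\rho$ and $C$, proper learners that know $D_x$ can meet it with probability at least $1/2$, up to an additive remainder that tends to zero as $m\to\infty$ and $\Rad_m(\Hil_A)\to0$. The convergence must be uniform over all problems with finite $\Hil$ that satisfy Assumptions \ref{ass:loss} and \ref{ass:range}. The guarantees in Corollary \ref{cor:main} are attainable, since such a learner can draw as many unlabelled examples as it needs.

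\begin{cor}\label{cor:exact}
Let $\Phi$ be a real function on the compactly supported laws on $\R$. The guarantee
\[
\err(\hat f)\le\inf_{f\in\Hil}\{\err(f)+\rho\,\Phi(\nu_f)\}
\]
is attainable if and only if $\Phi(\nu)\ge G(\nu)$ for every $\nu$. The least attainable penalty that depends only on the law of $|f-Af|$ is $\rho\maxs(f)$. The penalty $a\rho\sens^p(f)$ is attainable if and only if $a\ge c_p$.
\end{cor}
\begin{proof}
Sufficiency follows from Corollary \ref{cor:main}(i). For necessity, take $d=4r^m$ in Proposition \ref{prop:lower}. Events of probabilities at least $3/4$ and $1/2$ must intersect, so letting $m\to\infty$ gives $G(\nu)\le\Phi(\nu)+2C/r$. Now let $r\to\infty$. The other two statements follow from Lemma \ref{lem:compare}, using symmetric $\nu$ for necessity.
\end{proof}

\subsection{The cost of adapting to the sensitivity level}\label{sec:pairs}
The constant for $A\hat f$ is $1$ in Corollary \ref{cor:main}(iii) but $c_p$ in the adaptive bound (ii). The bounds in \cite{TK} have a similar gap, between $1$ and $2$. We show that our gap is unavoidable.

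Let $\nu$ be symmetric, let $U\sim\nu$, and suppose $\E|U|<\gamma<G(\nu)$. The function $v\mapsto\E|U-v|$ is continuous and equals $C\ge G(\nu)$ at $v=C$. So $\E|U-v|=\gamma$ for some $v\in[0,C]$. Add the constant function $f_0=v$ to $\Hil^{(d)}$, with $Af_0=f_0$. Then $f_0$ has zero sensitivity, and $\Rad_m(\Hil_A)\le C/\sqrt m$.

\begin{prop}\label{prop:adapt}
For any proper learner for $\Hil^{(d)}\cup\{f_0\}$ that has $m$ labels and knows the marginal, there is $j\in[d]$ such that, under $D_j$, with probability at least $1-r^m/d$,
\[
\err(\hat f)\ge\err(f_0)+\rho(G(\nu)-\gamma)-\frac{2\rho C}r\qquad\text{or}\qquad\err(A\hat f)\ge\err(f_j)+\rho\gamma-\frac{2\rho C}r.
\]
\end{prop}
\begin{proof}
The counting argument of Proposition \ref{prop:lower} gives $j$ with $\Pr_{D_j}(\hat f=f_j)\le r^m/d$. Also $|\err(f_0)-\rho\gamma|\le\rho C/r$. The first alternative therefore holds if $\hat f\notin\{f_0,f_j\}$, and the second holds if $\hat f=f_0$.
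\end{proof}

\begin{cor}\label{cor:pairs}
Fix $p\in[1,\infty]$ and $a,a'\in[0,\infty)$. Consider the guarantee that
\[
\err(\hat f)\le\err(f)+a\rho t\quad\text{and}\quad\err(A\hat f)\le\err(f)+a'\rho t\qquad\text{for all }f\in\Hil\text{ with }\sens^p(f)\le t.
\]
If an arbitrary $t\ge0$ is given to the learner, this is attainable exactly when $a\ge c_p$ and $a'\ge1$. If it must hold for all $t\ge0$ at once, it is attainable exactly when $a\ge c_p$ and $a'\ge c_p$.
\end{cor}
\begin{proof}
Sufficiency is Corollary \ref{cor:main}(ii) and (iii). In both cases $a\ge c_p$ is necessary, by Proposition \ref{prop:lower} with $t=\|U\|_p$ and Lemma \ref{lem:compare}. If all coordinates and the label equal $C$, then every $f\in\Hil^{(d)}$ has $\err(f)=0$ and $\err(Af)=\rho\sens^p(f)$. So $a'\ge1$ is necessary.

This leaves the adaptive case with $p<\infty$. Take a symmetric $\nu$ with $G(\nu)/\|U\|_p$ close to $c_p>1$, so that $G(\nu)>\E|U|$. Apply Proposition \ref{prop:adapt} with $d=4r^m$. For large $r$ and $m$, the guarantee at $t=0$ and $f=f_0$ rules out the first alternative. The second, with $t=\|U\|_p$ and $f=f_j$, gives $a'\|U\|_p\ge\gamma$ in the limit. Finally, let $\gamma\to G(\nu)$.
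\end{proof}

\subsection{What the unlabelled data must provide}\label{sec:unlabelled}
The algorithms in \cite{TK} use unlabelled inputs only through the values $|f(x)-Af(x)|$. For such algorithms the factor $2$ is optimal, whatever $p$ is.

\begin{prop}\label{prop:two}
Let $0<t\le C$, $\theta\in(0,1)$ and $\X=\{-t,t\}^d$, so that $|f-Af|$ is identically $t$ for every $f\in\Hil^{(d)}$. For any proper learner with $m$ labelled and $n\ge0$ unlabelled examples, there are a distribution and an index $j$ with $\err(f_j)=\gini(f_j)=0$ and
\[
\Pr\big(\err(\hat f)=2(1-\theta)\rho t\big)\ge1-\theta^{-(m+n)}/d.
\]
\end{prop}
\begin{proof}
Under $Q$, let $y=t$, and let the coordinates be independent, each equal to $t$ with probability $\theta$. Let $P_j$ be $Q$ conditioned on $x^{(j)}=t$. Under $P_j$, the function $f_j$ has zero error and an almost surely constant residual, while every other hypothesis has error $2(1-\theta)\rho t$. The law of the data under $P_j$ has density at most $\theta^{-(m+n)}$ with respect to its law under $Q$. Hence
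\[
\sum_j{\Pr}_{P_j}(\hat f=f_j)\le\theta^{-(m+n)}\sum_j{\Pr}_Q(\hat f=f_j)=\theta^{-(m+n)}.\qedhere
\]
\end{proof}

Here the sensitivities are known without any data. The algorithms of \cite{TK} therefore behave as learners with $n=0$, however large the unlabelled sample, and their excess error can be arbitrarily close to $2\rho t$. The learner of Corollary \ref{cor:main}(i) has error at most $\epsilon$ on the same problem. The example also shows that $\Rad_n(\Hil)$ in \eqref{eq:eps} cannot be replaced by the complexity of the sensitivity class $\{|u_f|:f\in\Hil\}$, which is zero here. It can be replaced by that of the signed class $\{u_f:f\in\Hil\}$, because $\Rad_n(\Hil)\le\Rad_m(\Hil_A)+\Rad_n(\{u_f:f\in\Hil\})$.

The next example shows that the unlabelled-sample term is incurred in addition to the Gini penalty.

\begin{prop}\label{prop:rate}
Suppose $\ln d\ge4(m+1)$ and $n\ge\ln d$. For any proper learner for $\Hil^{(d)}$, there are a distribution and an index $j$ such that, with probability at least $1/2$,
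\[
\err(\hat f)\ge\err(f_j)+\rho\,\gini(f_j)+\frac{\rho C}{14}\sqrt{\frac{\ln d}{n}}\ge\err(f_j)+\rho\,\gini(f_j)+\frac{\rho}{20}\Rad_n(\Hil^{(d)}).
\]
\end{prop}
\begin{proof}
Put $\theta=\sqrt{\ln d/(48n)}<1/4$. Under $P_j$, let the coordinates be independent with values in $\{0,C\}$. Coordinate $j$ equals $C$ with probability $1/4$, the others do so with probability $1/4+\theta$, and $y=x^{(j)}$. Then $\err(f_j)=0$ and $\gini(f_j)=3C/8$. For $k\neq j$,
\[
\err(f_k)=\rho C\Big[\tfrac14\big(\tfrac34-\theta\big)+\tfrac34\big(\tfrac14+\theta\big)\Big]=\rho\,\gini(f_j)+\frac{\rho C\theta}2.
\]
Under $Q$, let all coordinates be independent with parameter $1/4+\theta$, and let $y$ be independent and uniform on $\{0,C\}$. The Kullback--Leibler divergence from Bernoulli$(1/4)$ to Bernoulli$(1/4+\theta)$ is at most $\theta^2/[(1/4+\theta)(3/4-\theta)]\le6\theta^2$. So the divergence from the law of the data under $P_j$ to its law under $Q$ is at most $12n\theta^2+m\ln2$. Fano's inequality gives
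\[
\frac1d\sum_j{\Pr}_{P_j}(\hat f=f_j)\le\frac{12n\theta^2+(m+1)\ln2}{\ln d}\le\frac12.
\]
This proves the first inequality, as $2\sqrt{48}<14$. The second follows from Massart's bound $\Rad_n(\Hil^{(d)})\le C\sqrt{2\ln d/n}$.
\end{proof}

\section{Discussion and potential extensions}

\subsection{Binary classification}
Let $\Y=\{0,1\}$ and $l(v,y)=|v-y|$, so that $\sens^1(f)$ is the probability that $f$ and $Af$ disagree. For $v,v',z\in\{0,1\}$ we have $|v-v'|=\big||v-z|-|v'-z|\big|$. The proof of Lemma \ref{lem:surrogate} therefore goes through with $\omega(|v-z|)$ in \eqref{eq:psi}, and the remaining steps go through with $|u_f|$ in place of $u_f$. Since $|u_f|$ is a Bernoulli variable, we obtain
\[
\err(\hat f)\le\inf_{f\in\Hil}\big\{\err(f)+2\sens^1(f)\big(1-\sens^1(f)\big)\big\}+\epsilon.
\]
This is exact at every sensitivity level, by the proof of Proposition \ref{prop:lower} with a Bernoulli law $\nu$ and $y=x^{(j)}$.

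\subsection{When the learner may return an approximation}
The constant $c_p$ is the price of returning a member of $\Hil$ when the approximations may lie outside it. Suppose instead that any member of $\Hil\cup\Hil_A$ is an acceptable output, as is automatic when $\Hil_A\subseteq\Hil$. Empirical risk minimisation over $\Hil_A$ then attains the penalty $\rho\sens^1(f)$. Choosing between its output and ours on held-out labels attains $\rho\min\{\gini(f),\sens^1(f)\}$. This is again optimal for every residual law: in Proposition \ref{prop:lower}, the one extra output is the zero function, whose error is at least $\rho\E|U|-\rho C/r$. Taking $\nu$ uniform on $\{-C,C\}$ shows that the optimal constant in this variant is $1$ for every $p$.

\section{Conclusions}
When the number of labels is governed by the compressed class, the optimal penalty for proper learning is $\rho$ times the Gini mean difference of the residual. The factor $2$ of Turner and Kab\'an is exact for $L^1$ sensitivity, and for algorithms that use unlabelled data only to estimate sensitivities. A learner that makes fuller use of those data can lower it to $c_p$, and no further.

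Two questions remain open. Our learner solves large minimax problems, and we do not know whether a factor below $2$ can be reached with few calls to an empirical risk minimisation oracle. Also, Lemma \ref{lem:costs} uses the geometry of the real line, so the optimal penalty for vector-valued predictors needs a separate analysis.

\end{document}
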